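# Polylogarithmically Many Passes Suffice for MAP Emission Tomography When the Quadratic Prior Is Not Too Weak

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider maximum a posteriori (MAP) reconstruction from Poisson data, with a nonnegativity constraint and a quadratic neighborhood prior. The grid is $p\times p\times q$ with $1\le q\le p$, and adjacent voxels are coupled with weight at least $\beta$. We give a randomized row-action algorithm that needs no relaxation schedule and, with high probability, reaches objective error $\delta$ in $\tilde O(M+S)$ expected single-row projections. Here $M$ is the number of bins with counts and $S$ is the total sensitivity divided by $\sqrt\beta$. The image size, the count level, the prior weights and $1/\delta$ enter the hidden factor only through logarithms. The bound holds for every nonnegative system matrix and all data.

When $S=O(M)$, polylogarithmically many passes through the data therefore suffice. For list-mode data, this condition says that the scale $\beta^{-1/2}$ of the prior is at most a constant times the mean intensity. If also the rows have comparable numbers of nonzeros and the prior is local with bounded relative weights, the total running time is nearly linear. In the same regime, COSEM-MAP can require a number of passes proportional to the number of voxels. So can every enhancement of it that uses exact E-steps and never increases the complete data objective. These are worst-case results, and the logarithmic factors are large.

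**Index Terms**

Emission tomography, MAP reconstruction, row-action methods, complete data, multilevel preconditioning, computational complexity.

## I. INTRODUCTION

The MAP image in emission tomography minimizes a Poisson negative log likelihood plus a smoothing penalty over nonnegative images. It must be computed iteratively, and most of the cost lies in projection and backprojection. One would like an algorithm that needs no tuning and approaches this image in few passes through the data, whatever the scanner and the object.

Ordered subsets methods meet parts of this goal. OSEM [2] is fast at first but does not converge in general. RAMLA [3], BSREM [4] and the algorithms of [5] restore convergence with a relaxation schedule, which in practice is tuned to the object. Hsiao, Rangarajan, Khurd and Gindi [1] removed the schedule with COSEM, an incremental EM method [6], [7] that descends on a complete data objective. They observed that COSEM starts more slowly than tuned relaxed methods and gains little from additional subsets. They suggested closing the gap with bolder image updates that still decrease the complete data objective, as in [8]. None of these works bounds the total number of passes.

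We prove such a bound for the quadratic MAP problem of [1], using a new algorithm that we call CAMRA (CApped Multiplier Row-Action). If the prior is not too weak, in a sense made precise below, the number of passes is polylogarithmic in the image size, the count level and the accuracy. No subset balance, positive background or conditioning assumption is needed. We also prove that the route suggested in [1] cannot give such a bound.

The starting point is the set of Lagrange multipliers in the complete data objective. COSEM eliminates them and stores the complete data, and we do the reverse. These multipliers determine the curvature of the likelihood. A single one may be very large, but their sum obeys a bound that does not involve the data. We show that upper bounds for all of them, with almost the same sum, can be found in few rounds. The relation to earlier complexity results is discussed in Sec. IX.

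Section II states the problem and the main theorem. Sections III and IV introduce the multipliers and a multilevel representation of the image. The algorithm is given in Section V, its convergence proof in Section VI and its operation count in Section VII. Section VIII contains the lower bound for COSEM-MAP, and Section IX is a discussion.

## II. STATEMENT OF THE PROBLEM

The image $f$ has $N=p^2q$ voxels on a $p\times p\times q$ grid, with $p\ge2$ and $1\le q\le p$. The 2D case is $q=1$. Put $J=\lceil\log_2p\rceil$.

The counts $g_i$ are modeled as Poisson with means $m_i(f)=h_i\cdot f+b_i$. Here $h_i\ge0$ is row $i$ of the system matrix $H$, and $b_i\ge0$ is a known background. The sensitivities $D_j=\sum_iH_{ij}$, summed over all bins, are taken as given. Only bins with $g_i\ge1$ and $h_i\ne0$ then matter. We number them $i=1,\dots,M$, assume $M\ge1$, and put $n=\sum_ig_i$. In list mode, each event is a bin and $M=n$.

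We seek a minimizer $\hat f$ over $f\ge0$ of

$$E(f)=D\cdot f-\sum_{i=1}^Mg_i\log m_i(f)+\frac\beta2\sum_{e=\{j,j'\}}w_e(f_j-f_{j'})^2. \tag{1}$$

The last sum runs over a set of neighbor pairs, with $\beta>0$ and $w_e>0$. We assume that every pair of voxels adjacent along a grid axis is included and has $w_e\ge1$. Define

$$S=\beta^{-1/2}\sum_jD_j,\qquad \bar f=\frac n{\sum_jD_j},\qquad \Omega=\sum_e(1+w_e). \tag{2}$$

Thus $\bar f$ is the mean intensity suggested by the total count. We always have $\Omega\ge N$, and $\Omega=O(N)$ for the usual local priors.

Let $\operatorname{nnz}(H)$ be the number of nonzeros in the $M$ rows, and $s$ the largest number in one row. A *row operation* is a projection and a backprojection along one row. A *pass* is $M$ row operations. We count exact real arithmetic, square roots and uniform random draws at unit cost.

**Theorem 1.** *Let the grid and the prior be as above, and let $H\ge0$, $b\ge0$ and the counts be arbitrary. For $\delta,\alpha\in(0,\frac12]$, put*

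$$\Lambda=\log\frac{n\,\Omega\,(S+1/S)}{\delta\alpha}.$$

*With probability at least $1-\alpha$, CAMRA returns an image $f\ge0$ with*

$$E(f)-E(\hat f)\le\delta,\qquad \max_j|f_j-\hat f_j|\le6\,(J\beta^{-1/2}+\bar f)\sqrt\delta. \tag{3}$$

*In expectation it uses $O(\Lambda^6(M+S))$ row operations and*

$$O\big(\Lambda^7(\operatorname{nnz}(H)+sS+\Omega)\big)$$

*arithmetic operations in total. The implied constants are absolute.*

The expected number of passes is thus $O(\Lambda^6(1+S/M))$. In list mode, $S/M=\beta^{-1/2}/\bar f$. This is at most one when the differences between adjacent voxels that the prior tolerates do not exceed the mean intensity. If the $H_{ij}$ are detection probabilities, then $S/M\le N/(M\sqrt\beta)$ at every count level.

We now normalize the problem. Measuring $f$ in units of $\beta^{-1/2}$ makes $\beta=1$. Dividing $h_i$ and $b_i$ by $\|h_i\|_1$ inside the logarithm changes $E$ by a constant. Throughout Sections III–VII we therefore have

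$$\beta=1,\qquad \|h_i\|_1=1,\qquad \sum_jD_j=S.$$

We write the prior as $\frac12f^TQf$, so that $Q\mathbf 1=0$. We write $\langle f\rangle$ for the mean of $f$, and $\psi(t)=t-1-\log t\ge0$.

## III. THE MULTIPLIERS OF THE COMPLETE DATA OBJECTIVE

For $b=0$, the complete data objective of [1] is

$$\sum_{ij}\Big(C_{ij}\log\frac{C_{ij}}{h_{ij}f_j}-C_{ij}\Big)+D\cdot f+\tfrac12f^TQf+\sum_i\lambda_i\Big(\sum_jC_{ij}-g_i\Big). \tag{4}$$

Minimizing over $C$ at fixed $\lambda$ gives $C_{ij}=y_ih_{ij}f_j$, where $y_i=e^{-\lambda_i}$. We call the $y_i$ the multipliers. Up to a constant, the minimum equals

$$\mathcal L(f,y)=D\cdot f+\tfrac12f^TQf+\sum_i\Big(g_i\log\frac{y_i}{g_i}+g_i-y_im_i(f)\Big). \tag{5}$$

This is the known saddle form of the Poisson problem [9], and we use it for general $b$. When all $m_i(f)>0$, substitution gives

$$\mathcal L(f,y)=E(f)-\sum_ig_i\,\psi\big(y_im_i(f)/g_i\big). \tag{6}$$

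The maximizing multiplier is therefore $y_i=g_i/m_i(f)$. The curvature of the $i$th likelihood term is $y_i^2/g_i$, which is unbounded as $f$ varies.

To bound it, choose *caps* $Y_i>0$ and define

$$E_Y(f)=\max_{0<y\le Y}\mathcal L(f,y). \tag{7}$$

This replaces $-g_i\log m_i$ by its tangent line below $m_i=g_i/Y_i$. The function $E_Y$ is convex and differentiable on $\mathbb R^N$. The maximizer in (7) and the gradient are

$$y_i(f)=\frac{g_i}{\max\{m_i(f),\,g_i/Y_i\}},\qquad \nabla E_Y(f)=D+Qf-\sum_iy_i(f)h_i. \tag{8}$$

Since $g_i\ge1$, the multiplier $y_i(f)$ is a $Y_i^2$-Lipschitz function of $m_i(f)$. For $f\ge0$ we have $E_Y(f)\le E(f)$, with equality if $y_i(f)<Y_i$ for all $i$.

The work of minimizing $E_Y$ will be governed by $\sum_iY_i$. We thus need caps that exceed the unknown optimal multipliers but have a small sum.

## IV. MULTILEVEL REPRESENTATION OF THE IMAGE

The prior has very little curvature along smooth images. We compensate with an additive multilevel representation, in the manner of [10].

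Level $0$ consists of one cell, the whole grid. We obtain level $l+1$ by splitting every side of length at least two, in every cell of level $l$, as evenly as possible. All sides at level $l$ are at most $p_l=\lceil p/2^l\rceil$, so the cells at level $J$ are voxels. The first two sides of a cell at level $l+1$ are at least $\max\{1,\lfloor p/2^{l+1}\rfloor\}\ge p_l/4$. Such a cell has at least $p_l^2/16$ voxels.

Let $f_B$ be the mean of $f$ over a cell $B$ of level $l$. Let $V_B$ be the sum of $(f_j-f_{j'})^2$ over adjacent pairs in $B$. A path with $r\ge2$ vertices has spectral gap $4\sin^2(\pi/2r)\ge4/r^2$, and $B$ is a product of paths. Summing over the children $B'$ of $B$, we get

$$\sum_{B'}(f_{B'}-f_B)^2\le\frac{16}{p_l^2}\sum_{j\in B}(f_j-f_B)^2\le4V_B.$$

Cells of one level are disjoint, and adjacent pairs have $w_e\ge1$. Summing over all cells $B'$ at levels $1,\dots,J$ therefore gives

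$$\sum_{B'}\big(f_{B'}-f_{\mathrm{parent}(B')}\big)^2\le4J\,f^TQf. \tag{9}$$

The deviation $f_j-\langle f\rangle$ is a sum of $J$ of these differences. By the Cauchy–Schwarz inequality,

$$\max_jf_j-\min_jf_j\le4J\sqrt{f^TQf}. \tag{10}$$

Let $W$ be the matrix with one column $\mathbf 1$ and one column $2\sqrt J\,\mathbf 1_B$ for each cell $B$ at levels $1,\dots,J$. Each row of $W$ has $J+1$ nonzeros and Euclidean norm $\omega=\sqrt{1+4J^2}$. The columns at level $J$ show that $WW^T\succeq I$. Define the Euclidean norm

$$\|f\|_*^2=f^T(WW^T)^{-1}f=\min\{\|x\|_2^2:Wx=f\}.$$

Its dual norm is $\|W^Ta\|_2$. Using $\langle f\rangle$ and the differences in (9), divided by $2\sqrt J$, as coefficients gives the first of the following bounds. The row norms give the other two.

$$\|f\|_*^2\le\langle f\rangle^2+f^TQf,\qquad \|W^Ta\|_2\le\omega\|a\|_1,\qquad \|f\|_\infty\le\omega\|f\|_*. \tag{11}$$

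## V. THE CAMRA ALGORITHM

The prior does not control the mean of the image. We therefore anchor the mean near a scalar $\tau$, to be found by bisection:

$$F_\tau(f)=E_Y(f)+\tfrac12(\langle f\rangle-\tau)^2. \tag{12}$$

By (11), $F_\tau$ is 1-strongly convex in $\|\cdot\|_*$. Let $f^\tau$ be its minimizer over $f\ge0$. We approach $f^\tau$ by proximal steps [11]. From a center $f^c\in\mathbb R^N$, the exact step is

$$f^+=\arg\min_{f\ge0}\ F_\tau(f)+\tfrac12\|f-f^c\|_*^2. \tag{13}$$

We solve (13) through its dual. The function $F_\tau$ plus the indicator of $f\ge0$ can be written as

$$D\cdot f+\sum_k\ell_k(a_k\cdot f),\qquad \ell_k(t)=\sup_v\{-vt-\chi_k(v)\},$$

with the following terms. Each $\chi_k$ is $+\infty$ outside its stated domain, and $\mathbf 1_j$ is the $j$th unit vector.

| Term $k$ | $a_k$ | $\chi_k(v)$ | $L_k$ |
|---|---|---|---|
| bin $i$ | $h_i$ | $b_iv-g_i\log(v/g_i)-g_i$ on $(0,Y_i]$ | $Y_i^2$ |
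| pair $e=\{j,j'\}$ | $\mathbf 1_j-\mathbf 1_{j'}$ | $v^2/(2w_e)$ | $w_e$ |
| anchor | $\mathbf 1/N$ | $v^2/2-\tau v$ | $1$ |
| constraint $j$ | $\mathbf 1_j$ | $0$ on $[0,\infty)$ | see (14) |

We call the first three kinds *smooth*. For these, $\chi_k$ is $(1/L_k)$-strongly convex and $\ell_k'$ is $L_k$-Lipschitz. To constraint $j$ we assign

$$L_j=1+\sum_{k\text{ smooth}}L_k\|a_k\|_1|a_{kj}|, \tag{14}$$

which has the form of a separable surrogate curvature [12].

Put $z(v)=\sum_kv_ka_k-D$, summing over all terms. The dual of (13) is the minimization of

$$\Phi(v)=P(v)+\sum_k\chi_k(v_k),\qquad P(v)=\tfrac12\|W^Tz(v)\|_2^2+z(v)\cdot f^c. \tag{15}$$

The image associated with $v$ is $f(v)=f^c+WW^Tz(v)$. Note that $\partial_kP(v)=a_k\cdot f(v)$. For a bin, this is a projection along one row.

We apply accelerated proximal coordinate descent [13], [14] to (15), with square-root sampling as in [15]. Define

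$$\kappa_k=\omega^2\|a_k\|_1^2,\qquad \rho_k=1+\sqrt{\kappa_kL_k},\qquad Z=\sum_k\rho_k,\qquad \pi_k=\rho_k/Z. \tag{16}$$

An *epoch* starts from $u^0=v^0=v$ and makes $T=\lceil4Z\rceil+1$ steps. At step $t=0,\dots,T-1$, it sets $\theta_t=2/(t+2Z)$, draws $k$ with probability $\pi_k$, and computes

$$\begin{aligned}
\bar u^t&=(1-\theta_t)u^t+\theta_tv^t,\\
v_k^{t+1}&=\arg\min_\xi\Big\{\partial_kP(\bar u^t)\,\xi+\chi_k(\xi)+\frac{\theta_t\kappa_k}{2\pi_k}(\xi-v_k^t)^2\Big\},\\
u^{t+1}&=\bar u^t+\frac{\theta_t}{\pi_k}(v^{t+1}-v^t).
\end{aligned} \tag{17}$$

The other entries of $v^t$ are unchanged. The epoch ends by replacing $v$ with $u^T$. Each scalar minimization has a closed form. For a bin, it is the positive root of a quadratic, clipped at $Y_i$.

All constants are explicit:

$$\begin{gathered}
U=\frac nS+4J\sqrt n,\qquad \Gamma=1+SU,\qquad \nu=1+\log\Gamma,\qquad y_i^-=\frac{g_i}{U+b_i},\\
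\varepsilon=\min\{\delta,(70\Gamma)^{-2}\},\qquad \eta=\frac{\varepsilon}{2U+S+3+288S^2+2\Omega},\\
\eta'=\frac\eta{4\omega},\qquad G=\omega(25S+U).
\end{gathered} \tag{18}$$

The loop lengths are

$$K_1=\lceil\nu\log(n\nu)\rceil+3,\quad K_2=\Big\lceil\log_2\frac U\eta\Big\rceil,\quad K_3=\Big\lceil\log_2\frac G{\eta'}\Big\rceil,\quad K_4=\Big\lceil\log_3\frac{9G^2K_1K_2K_3}{\alpha\,\eta'^2}\Big\rceil.$$

**The CAMRA Algorithm**

- Initialize $Y=y^-$.
- Begin cap loop (at most $K_1$ rounds).
  - Set $[\tau_-,\tau_+]=[0,U]$.
  - Begin bisection loop ($K_2$ times).
    - Set $\tau=(\tau_-+\tau_+)/2$ and $f=0$.
    - Begin proximal loop ($K_3$ times).
      - Set $f^c=f$. Set $v_k=-\ell_k'(0)$ for smooth terms and $v_k=0$ for constraints.
      - Run $K_4$ epochs, and set $f=f(v)$.
    - End proximal loop.
    - If $\langle f\rangle\ge\tau$, set $\tau_-=\tau$. Otherwise set $\tau_+=\tau$.
  - End bisection loop.
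  - Replace $f$ by its positive part.
  - If $y_i(f)<Y_i$ for all $i$, return $f$.
  - Set $Y=16\,y(f)$. If $\sum_iY_i>24S$, stop and report failure.
- End cap loop, and report failure.

## VI. CONVERGENCE PROOF FOR CAMRA

We call the caps *admissible* if

$$y^-\le Y\le24\Gamma y^-,\qquad \sum_iY_i\le24S. \tag{19}$$

The initial caps are admissible, because $\sum_iy_i^-\le n/U\le S$. In subsections A–E we assume (19). Subsection F shows that it is maintained.

### A. A sum rule for the multipliers

Fix a positive $y\le Y$ with $\sum_iy_i<S$. For $f\ge0$,

$$\Big(D-\sum_iy_ih_i\Big)\cdot f\ \ge\ \Big(S-\sum_iy_i\Big)\max_jf_j-S\Big(\max_jf_j-\min_jf_j\Big).$$

By (10), $\mathcal L(\cdot,y)$ is therefore coercive on $f\ge0$. It lies below both $E_Y$ and $E$, so both have minimizers on $f\ge0$.

Let $f^\circ$ minimize $E_Y$, and put $y^\circ=y(f^\circ)$. The Kuhn–Tucker conditions are

$$\nabla E_Y(f^\circ)\ge0,\qquad f^\circ\cdot\nabla E_Y(f^\circ)=0.$$

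By (8), they also say that $f^\circ$ minimizes $\mathcal L(\cdot,y^\circ)$ over $f\ge0$.

Sum the components of the first condition. The prior drops out because $Q\mathbf 1=0$, and we obtain the sum rule

$$\sum_iy_i^\circ\le S. \tag{20}$$

Since $y_i^\circ m_i(f^\circ)\le g_i$, the second condition gives

$$D\cdot f^\circ+f^{\circ T}Qf^\circ=\sum_iy_i^\circ\,h_i\cdot f^\circ\le n.$$

Thus $\min_jf_j^\circ\le n/S$, and (10) gives $\max_jf_j^\circ\le U$. It follows that $m_i(f^\circ)\le U+b_i$, and so $y^\circ\ge y^-$. Also $y_i^\circ(U+b_i)\le SU+g_i\le g_i\Gamma$. Hence

$$y^-\le y^\circ\le\Gamma y^-. \tag{21}$$

The same argument applies without caps. The multipliers $\hat y_i=g_i/m_i(\hat f)$ satisfy (20) and (21), and $\hat f$ minimizes $\mathcal L(\cdot,\hat y)$ over $f\ge0$.

### B. The effect of one cap update

We measure the shortfall of the caps by

$$\Pi(Y)=\sum_ig_i\big(\log(\hat y_i/Y_i)\big)_+.$$

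Let $\hat y\wedge Y$ denote the entrywise minimum. Then

$$\mathcal L(\hat f,y^\circ)\ge\mathcal L(f^\circ,y^\circ)\ge\mathcal L(f^\circ,\hat y\wedge Y)\ge\mathcal L(f^\circ,\hat y)-\Pi(Y)\ge E(\hat f)-\Pi(Y).$$

The first and last inequalities are the minimizing properties from Sec. VI-A. The second follows from (7). The third follows from (5) and $m_i(f^\circ)\ge0$. Applying (6) to the left side, we obtain

$$\sum_ig_i\,\psi(y_i^\circ/\hat y_i)\le\Pi(Y). \tag{22}$$

Now let $Y'$ be any caps with $Y'\ge8y^\circ$. Put $t_i=\log(\hat y_i/y_i^\circ)$, so that $t_i\le\log\Gamma$ by (21). We have

$$\psi(y_i^\circ/\hat y_i)\ge(t_i-1)_+,\qquad \big(\log(\hat y_i/Y_i')\big)_+\le(t_i-2)_+\le(1-1/\nu)(t_i-1)_+.$$

With (22), this gives

$$\Pi(Y')\le(1-1/\nu)\,\Pi(Y),\qquad\text{and}\qquad \Pi(Y')=0\ \text{ if }\ \Pi(Y)\le1. \tag{23}$$

The second statement holds because $\Pi(Y)\le1$ and $g_i\ge1$ force every $t_i\le2$.

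Individual caps may rise or fall from round to round. By (23), their total shortfall still contracts.

### C. Quadratic growth of the dual objective

For smooth terms, let $v_k^*=-\ell_k'(a_k\cdot f^+)$. For constraints, let $v_k^*$ be the Kuhn–Tucker multipliers of (13). Then $f(v^*)=f^+$, and $-\Phi(v^*)$ equals the minimum in (13). By weak duality, $v^*$ minimizes $\Phi$.

Write $\Delta v=v-v^*$ and $\Delta z=z(v)-z(v^*)$. The function $P$ is quadratic, and the smooth $\chi_k$ are strongly convex. Therefore

$$\Phi(v)-\Phi(v^*)\ge\tfrac12\|W^T\Delta z\|_2^2+\sum_{k\text{ smooth}}\frac{\Delta v_k^2}{2L_k}. \tag{24}$$

Note that $\|W^T\Delta z\|_2=\|f(v)-f^+\|_*$.

The constraint variables have no strong convexity of their own, but (24) controls them too. For constraint $j$,

$$\Delta v_j=\Delta z_j-\sum_{k\text{ smooth}}a_{kj}\Delta v_k.$$

The Cauchy–Schwarz inequality and (14) give

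$$\frac{\Delta v_j^2}{L_j}\le\Delta z_j^2+\sum_{k\text{ smooth}}\frac{|a_{kj}|}{\|a_k\|_1}\,\frac{\Delta v_k^2}{L_k}.$$

Sum over $j$, and use $WW^T\succeq I$ and (24). The constraints contribute at most $2(\Phi(v)-\Phi(v^*))$. Adding the smooth terms, we get

$$\sum_{\text{all }k}\frac{\Delta v_k^2}{L_k}\le4\big(\Phi(v)-\Phi(v^*)\big). \tag{25}$$

In the Appendix we deduce that one epoch satisfies

$$\mathbb E\,\Phi(u^T)-\Phi(v^*)\le\tfrac13\big(\Phi(v)-\Phi(v^*)\big). \tag{26}$$

### D. Convergence of the proximal loop

For $\tau\in[0,U]$, equations (8) and (19) give $\|\nabla F_\tau(0)\|_1\le25S+U$. Hence $\|W^T\nabla F_\tau(0)\|_2\le G$. Strong convexity and $f^\tau\cdot\nabla F_\tau(f^\tau)=0$ give

$$\|f^\tau\|_*^2\le-\nabla F_\tau(0)\cdot f^\tau\le G\|f^\tau\|_*,$$

so $\|f^\tau\|_*\le G$.

Call a proximal step *accurate* if its output lies within $\eta'$ of $f^+$ in $\|\cdot\|_*$. Since $F_\tau$ is 1-strongly convex, the exact step satisfies

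$$\|f^+-f^\tau\|_*\le\tfrac12\|f^c-f^\tau\|_*.$$

We start at $f=0$, and $\eta'\le G/2$. As long as the steps are accurate, the distance to $f^\tau$ thus stays at most $G$, and $\|f^c\|_*\le2G$. After $K_3$ accurate steps, the distance is at most $2^{-K_3}G+2\eta'\le3\eta'$. By (11),

$$\|f-f^\tau\|_\infty\le\eta. \tag{27}$$

We next bound the probability that a step with $\|f^c\|_*\le2G$ is inaccurate. Its initial dual point has $z(v)=-\nabla F_\tau(0)$ and $\sum_k\chi_k(v_k)=-F_\tau(0)$. Comparing with the feasible image $0$ in (13), we get

$$\Phi(v)-\Phi(v^*)\le\tfrac12\|W^Tz(v)\|_2^2+z(v)\cdot f^c+\tfrac12\|f^c\|_*^2\le\tfrac92G^2.$$

By (24), a final dual gap of at most $\eta'^2/2$ ensures accuracy. By (26) and Markov's inequality, the step is inaccurate with conditional probability at most

$$\frac{9G^2\,3^{-K_4}}{\eta'^2}\le\frac\alpha{K_1K_2K_3}. \tag{28}$$

### E. Convergence of the bisection loop

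Let $\varphi(\tau)=F_\tau(f^\tau)$. This is the Moreau envelope of the closed convex function

$$t\mapsto\min\{E_Y(f):f\ge0,\ \langle f\rangle=t\}.$$

So $\varphi$ is convex, and $\varphi'(\tau)=\tau-\langle f^\tau\rangle$ is 1-Lipschitz. Its minimum is $E_Y(f^\circ)$, attained at $\langle f^\circ\rangle\in[0,U]$.

Suppose all proximal steps are accurate. By (27), the loop maintains $\varphi'(\tau_-)\le\eta$ and $\varphi'(\tau_+)\ge-\eta$. At its end, $\tau_+-\tau_-\le\eta$. The last $\tau$ used therefore has $|\varphi'(\tau)|\le2\eta$, and

$$\varphi(\tau)\le E_Y(f^\circ)+2\eta U.$$

Taking the positive part of $f$ preserves (27). The gradient $\nabla F_\tau(f^\tau)$ is nonnegative, and its components sum to

$$S-\sum_iy_i(f^\tau)-\varphi'(\tau)\le S+2.$$

Also $\sum_{k\text{ smooth}}L_k\|a_k\|_1^2\le576S^2+4\Omega+1$. Hence

$$E_Y(f)\le F_\tau(f)\le\varphi(\tau)+\eta(S+2)+\tfrac12\eta^2(576S^2+4\Omega+1).$$

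By the choice of $\eta$, the round ends with an image $f\ge0$ satisfying

$$E_Y(f)\le E_Y(f^\circ)+\varepsilon. \tag{29}$$

### F. Termination of the cap loop

Continue to suppose that all steps are accurate. For a convex function on $\mathbb R$ with $L$-Lipschitz derivative, the Bregman divergence between two points is at least the squared difference of the derivatives divided by $2L$. Apply this to the $i$th bin term of $E_Y$. Since $\nabla E_Y(f^\circ)\cdot(f-f^\circ)\ge0$, equations (29), (19) and (21) give

$$|y_i(f)-y_i^\circ|\le Y_i\sqrt{2\varepsilon}\le24\Gamma\sqrt{2\varepsilon}\;y_i^\circ\le\tfrac12y_i^\circ. \tag{30}$$

The new caps $16\,y(f)$ thus lie between $8y^\circ$ and $24y^\circ$. They are admissible by (20) and (21), and (23) applies to them.

By induction, the hypotheses of (28) hold for every step up to and including the first inaccurate one. There are at most $K_1K_2K_3$ steps. All are therefore accurate with probability at least $1-\alpha$, and we work on this event.

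Initially $\Pi(Y)\le n\nu$. Suppose the algorithm has not yet returned.

1. After $\lceil\nu\log(n\nu)\rceil$ rounds, (23) gives $\Pi(Y)\le1$.
2. After one more round, $\Pi(Y)=0$.
3. In the next round, (22) gives $y^\circ=\hat y$. The caps then become at least $8\hat y$.
4. In the round after that, again $y^\circ=\hat y$. By (30), $y_i(f)\le\frac32\hat y_i<Y_i$ for all $i$.

So the algorithm returns within $K_1$ rounds. Whenever it returns,

$$E(f)=E_Y(f)\le E_Y(f^\circ)+\varepsilon\le E(\hat f)+\delta.$$

### G. The error in the image

Put $\Delta=f-\hat f$ and $\mu=\nabla E(\hat f)\ge0$. Since $\mu\cdot\hat f=0$,

$$E(f)-E(\hat f)=\mu\cdot f+\sum_ig_i\,\psi\Big(\frac{m_i(f)}{m_i(\hat f)}\Big)+\tfrac12\Delta^TQ\Delta. \tag{31}$$

Every term is nonnegative and hence at most $\delta$. By (10), $\max_j\Delta_j-\min_j\Delta_j\le6J\sqrt\delta$. It remains to bound one weighted average of $\Delta$. We use the identity $\sum_j\mu_j+\sum_i\hat y_i=S$.

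If $\sum_j\mu_j\ge S/2$, the $\mu$-weighted average of $\Delta$ lies in $[0,2\delta/S]$.

Otherwise, some $i$ has $\hat y_i\ge Sg_i/(2n)$, that is, $m_i(\hat f)\le2n/S$. The inequality $\psi(t)\ge(t-1)^2/(2\max\{1,t\})$ shows that $\psi(t)\le\delta\le\frac12$ implies $|t-1|\le3\sqrt\delta$. Hence the average $h_i\cdot\Delta$ has absolute value at most $6n\sqrt\delta/S$.

In both cases $\|\Delta\|_\infty\le6(J+n/S)\sqrt\delta$. Restoring the original units completes the proof of (3).

## VII. OPERATION COUNT

A step of (17) need not touch whole vectors. As in [13], write $u^t-v^t=\zeta_td^t$, with $\zeta_0=1$ and $\zeta_{t+1}=(1-\theta_t)\zeta_t$. Then

$$\bar u^t=v^t+\zeta_{t+1}d^t,\qquad d^{t+1}=d^t+\frac{\theta_t/\pi_k-1}{\zeta_{t+1}}\,(v^{t+1}-v^t).$$

So $v^t$ and $d^t$ change only in entry $k$. We store $W^Tz(v^t)$ and $W^T\sum_kd_k^ta_k$. Each row of $W$ has $J+1$ nonzeros. Evaluating $a_k\cdot f(\bar u^t)$ and updating the stored vectors therefore costs $O(J\operatorname{nnz}(a_k))$. The index $k$ is drawn in constant time from an alias table.

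In one epoch, term $k$ is drawn $T\pi_k\le5\rho_k$ times in expectation. Setting up and closing an epoch takes a constant number of sweeps over the terms, which is covered because $\rho_k\ge1$. The algorithm enforces $\sum_iY_i\le24S$ in every round, whether or not its steps are accurate. Hence the bins satisfy

$$\sum_i\rho_i\le M+24\omega S,\qquad \sum_i\rho_i\operatorname{nnz}(h_i)\le\operatorname{nnz}(H)+24\omega sS.$$

The pairs and the anchor add $O(\omega\Omega)$ to $\sum_k\rho_k\operatorname{nnz}(a_k)$. For the constraints, (14) and $|a_{kj}|\le\|a_k\|_1$ give

$$\sum_j\big(1+\omega\sqrt{L_j}\big)\le(1+\omega)N+\sum_{k\text{ smooth}}\rho_k\operatorname{nnz}(a_k).$$

In expectation, an epoch thus uses $O(M+JS)$ row operations and $O(J^2(\operatorname{nnz}(H)+sS+\Omega))$ arithmetic operations.

The quantities $U$, $\Gamma$, $G$ and $1/\eta'$ are bounded by a fixed power of $e^\Lambda$. Therefore $K_1=O(\Lambda^2)$, while $J$, $K_2$, $K_3$ and $K_4$ are $O(\Lambda)$. There are $O(\Lambda^5)$ epochs in all, and Theorem 1 follows. ∎

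## VIII. COMPARISON WITH COSEM-MAP

Take $b=0$, and let $C_{ij}^{\rm sol}(f)=g_iH_{ij}f_j/m_i(f)$ be the result of an exact E-step. When $\sum_jC_{ij}=g_i$, the objective (4) equals, up to a constant,

$$E_{\rm cmp}(C,f)=E(f)+\sum_i\mathrm{KL}\big(C_i\,\|\,C_i^{\rm sol}(f)\big). \tag{32}$$

A *complete data descent method* starts from a positive image $f$ with $C=C^{\rm sol}(f)$. It then makes moves of two kinds, in any order:

- It replaces a row $C_i$ by $C_i^{\rm sol}(f)$, at the cost of one row operation.
- It replaces $f$, at no cost, by any positive image that does not increase (32).

COSEM-MAP is such a method for every choice and ordering of subsets [1]. So is any MAP version of the enhanced algorithm of [8] whose image updates do not increase (32).

**Theorem 2.** *For every even $p\ge4$, there is a $p\times p$ problem with $\beta=1$, $M=N/2$, $S=N$, $s=2$ and $\Omega\le4N$ that has the following property. Started from $f=\mathbf 1$, every complete data descent method needs at least $N/72-1$ passes to reach $E(f)-E(\hat f)\le1/100$.*

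By Theorem 1, CAMRA solves this problem to the same accuracy, at any fixed failure probability, in $O(\log^6N)$ expected passes.

*Proof.* Use only adjacent pairs, with $w_e=1$. Let $x_j\in\{1,\dots,p\}$ be the first coordinate of voxel $j$, and put $c_j=\cos(\pi(x_j-\frac12)/p)$. Then $\sum_jc_j=0$, $\|c\|_2^2=N/2$, and

$$Qc=\gamma c,\qquad \gamma=4\sin^2(\pi/2p)\in[4/N,\ \pi^2/N].$$

Pair each voxel $j$ with its mirror image $j'$ under $x\mapsto p+1-x$, so that $c_{j'}=-c_j$. Give each pair one bin, with $H_{ij}=H_{ij'}=\frac12$ and $g_i=2$. Add bins without counts so that $D_j=1-\gamma c_j/2$. This is possible because $\gamma<1$.

The gradient of $E$ vanishes at $\hat f=\mathbf 1+c/2$, where every $m_i$ equals one. By (31),

$$E(\mathbf 1)-E(\hat f)=\gamma N/16<1.$$

Replacing a row of $C$ lowers (32) by exactly the KL divergence from the old row to the new one. These divergences, together with those remaining in (32) at the end, therefore sum to less than one.

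Describe row $i$ by the number $(C_{ij}-C_{ij'})/2$. By Pinsker's inequality, the divergence between two rows is at least the squared difference of their numbers. The number starts at $0$. For $C_i^{\rm sol}(f)$, it is $t_i=(f_j-f_{j'})/(f_j+f_{j'})$. Let $f$ be the final image, and suppose row $i$ was replaced $k_i$ times. Two applications of the Cauchy–Schwarz inequality give

$$\sum_i\frac{t_i^2}{k_i+1}\le1,\qquad \Big(\sum_i|t_i|\Big)^2\le\sum_i(k_i+1). \tag{33}$$

Now suppose $E(f)-E(\hat f)\le1/100$. By (31), $2\psi(m_i(f))\le1/100$, so $f_j+f_{j'}\le2.4$ for each pair. Also

$$\gamma\,\frac{(c\cdot\Delta)^2}{\|c\|_2^2}\le\Delta^TQ\Delta\le\frac1{50},$$

which gives $|c\cdot\Delta|\le N/20$. Therefore

$$\sum_i|f_j-f_{j'}|\ge c\cdot f\ge\frac N4-\frac N{20}=\frac N5,$$

and $\sum_i|t_i|\ge N/12$. By (33), $\sum_ik_i\ge N^2/144-N/2$. Dividing by $M=N/2$ gives the claim. ∎

## IX. DISCUSSION

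We have shown that, when $S=O(M)$, the quadratic MAP problem can be solved to any accuracy in polylogarithmically many passes, for every nonnegative system matrix and all data. We know of no earlier bound for this problem that is polylogarithmic in both $N$ and $1/\delta$.

The closest earlier result is that of Bompaire, Gaïffas and Bacry [16]. They prove a linear rate for dual coordinate ascent with Poisson losses. They assume a penalty that is strongly convex in the ordinary Euclidean norm, and they use a priori upper bounds on the optimal dual variables. Their rate depends on those variables and on the tightness of the bounds. The sum rule (20) and the cap inequality (22) remove both dependences here.

The stochastic primal-dual method of [17] has a linear rate for PET given a positive background and a strongly convex penalty, and that rate depends on both. The results for incremental optimization transfer [18] and variance-reduced EM for PET [19] are asymptotic or local. The uniform first-order bounds for the unpenalized problem in [20], [21] are polynomial in $1/\delta$.

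Several of our tools are borrowed. The iteration (17) and the argument of the Appendix come from [13], [14]. Proximal steps were combined with dual coordinate methods in [22]. Coordinate methods with tree data structures were used for Laplacian systems in [23]. The cap loop is similar in spirit to box-constrained methods for matrix scaling [24], which also change multipliers by bounded factors. The new elements are the cap loop and its analysis, the treatment of the constraints through (25), and their combination with the multilevel norm.

The proof of convergence also covers convex pair potentials with zero slope at the origin, provided their curvature is at most $\beta w_e$ and is at least $\beta$ on adjacent pairs. The pair update in (17) then becomes a one-dimensional minimization. It does not cover total variation, Huber potentials, or weights that vanish between adjacent voxels. The bound grows like $\beta^{-1/2}$ as the prior weakens, so it gives nothing for maximum likelihood.

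We have not run simulations. The loop lengths were chosen to make the proof short, and we do not claim that CAMRA in this form outperforms tuned BSREM at clinical sizes. Warm starts may remove several of the logarithms. Whether a single-loop algorithm attains the same bound is open.

## APPENDIX

We prove (26). Write $\chi=\sum_k\chi_k$. For every $k$, whether or not it is drawn, (17) gives

$$u_k^{t+1}=(1-\theta_t)u_k^t+\theta_tv_k^t+\frac{\theta_t}{\pi_k}(v_k^{t+1}-v_k^t). \tag{34}$$

We claim that $u_k^t$ is a convex combination of $v_k^0,\dots,v_k^t$. The coefficients sum to one, and $\theta_t\le1/Z\le\pi_k$. The coefficient of $v_k^t$ in $u_k^t$ is $1$ for $t=0$ and $\theta_{t-1}/\pi_k$ afterwards. In either case it is at least $\theta_t/\pi_k$. Its coefficient in $u_k^{t+1}$ is then at least $\theta_t(1-\theta_t/\pi_k)\ge0$. Older coefficients are multiplied by $1-\theta_t$, and the claim follows.

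Let $X_k^t$ be the same combination of $\chi_k(v_k^0),\dots,\chi_k(v_k^t)$, and let $X^t=\sum_kX_k^t$. By convexity, $X^t\ge\chi(u^t)$. Put

$$A_t=P(u^t)+X^t-\Phi(v^*),\qquad B_t=\sum_k\frac{\kappa_k}{\pi_k^2}(v_k^t-v_k^*)^2.$$

Then $A_t\ge\Phi(u^t)-\Phi(v^*)\ge0$, and $A_0=\Phi(v)-\Phi(v^*)$.

Fix $t$, write $\theta=\theta_t$, and let $\mathbb E_t$ denote expectation over the draw at step $t$. Let $\tilde v_k$ be the value that entry $k$ takes if it is drawn. By (11), the curvature of $P$ along coordinate $k$ is at most $\kappa_k$. Hence

$$\mathbb E_tP(u^{t+1})\le P(\bar u^t)+\theta\,\nabla P(\bar u^t)\cdot(\tilde v-v^t)+\frac{\theta^2}2\sum_k\frac{\kappa_k}{\pi_k}(\tilde v_k-v_k^t)^2.$$

From (34),

$$\mathbb E_tX^{t+1}=(1-\theta)X^t+\theta\chi(\tilde v).$$

The scalar problem in (17) is $(\theta\kappa_k/\pi_k)$-strongly convex. Comparing its minimizer with $v_k^*$ and summing over $k$ gives

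$$\nabla P(\bar u^t)\cdot(\tilde v-v^*)+\chi(\tilde v)+\frac\theta2\sum_k\frac{\kappa_k}{\pi_k}(\tilde v_k-v_k^t)^2\le\chi(v^*)+\frac\theta2\big(B_t-\mathbb E_tB_{t+1}\big).$$

Since $\theta(v^*-v^t)=(1-\theta)(u^t-\bar u^t)+\theta(v^*-\bar u^t)$, convexity of $P$ gives

$$P(\bar u^t)+\theta\,\nabla P(\bar u^t)\cdot(v^*-v^t)\le(1-\theta)P(u^t)+\theta P(v^*).$$

Combining the last four displays yields

$$\mathbb E_t\Big[\frac{A_{t+1}}{\theta_t^2}+\frac{B_{t+1}}2\Big]\le\frac{1-\theta_t}{\theta_t^2}A_t+\frac{B_t}2.$$

For $t\ge1$ we have $(1-\theta_t)/\theta_t^2\le1/\theta_{t-1}^2$. Since $\theta_0=1/Z$, summing over $t$ gives

$$\mathbb EA_T\le\theta_{T-1}^2\big(Z^2A_0+B_0/2\big).$$

By (16), $\kappa_k/\pi_k^2\le Z^2/L_k$, so (25) gives $B_0\le4Z^2A_0$. Finally, $\theta_{T-1}\le1/(3Z)$. Therefore $\mathbb EA_T\le A_0/3$, which proves (26). ∎
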